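\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of the Reverse Edge Cut-Set Bound for Secure Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret communication from one source to one sink over a noiseless directed network with unit capacity edges, where every node may generate independent randomness. Huang, Ho, Langberg and Kliewer bounded the secrecy capacity by the edges crossing a cut and the rank structure of their connectivity. We give a short, self-contained proof of their bound. Once each side of the cut is told a few signals in advance, the wiretapped signals become a public discussion, which cannot increase mutual information. The proof covers causal nonlinear codes on cyclic networks, arbitrary wiretap sets, vanishing error and weak secrecy. It also yields a bound that accounts for bottlenecks between backward and forward edges, and that is strictly tighter on some networks.
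\end{abstract}

\section{Introduction}
Suppose that a source $S$ must convey a message to a sink $D$ across a noiseless network, and hide it from a wiretapper who listens to one of several possible sets of edges. Cai and Yeung \cite{Cai02} posed this problem. They showed that if edges have unit capacity, any $z$ of them may be tapped, and all randomness originates at $S$, then the secrecy capacity is the min-cut less $z$.

The problem becomes hard when these assumptions are relaxed. It is NP-hard for general wiretap sets \cite{Cui13}, and with randomness at all nodes it is no easier than multiple-unicast network coding \cite{Huang18}, although acyclic networks with a single key-generating node are understood \cite{CLE19}. For the general setting, Huang, Ho, Langberg and Kliewer \cite{HHLK14} gave an explicit cut-set bound, in which a backward edge is credited only to the extent that it can supply keys to wiretapped forward edges. Their proof passes to an auxiliary network with infinite capacity links, decomposes a connectivity matrix by a recursive block labeling algorithm, and then tracks entropies time step by time step through a double sum. We are not aware of another proof in the literature.

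This paper proves the same bound with two elementary lemmas and one chain of inequalities. The idea is to view the two sides of the cut as two parties. We tell the sink side, in advance, everything that will cross the untapped forward edges. We tell the source side, in advance, everything that will cross a set of edges blocking the routes from untapped backward edges to tapped forward edges. Each tapped symbol can then be computed by its own side from the earlier tapped symbols. So the tapped edges carry only a public discussion, and the secret can be no larger than what we gave away. A maximum matching supplies a blocking set of the required size. There is no auxiliary network and no sum over time.

Both lemmas are classical, and we include their proofs. The first is the basic converse tool of secret key agreement, due to Ahlswede and Csisz\'ar \cite{AC93} and Maurer \cite{Maurer93}. The second is an instance of K\H{o}nig's theorem \cite{Konig31}, as is, in effect, Lemma 3 of \cite{HHLK14}. The closest earlier argument is that of Mishra et al.\ \cite{Mishra13}, who treat two nodes joined by forward and backward edges using the ``crypto-inequality'' of \cite{JVY06}. Conditional independence across a fully tapped cut is also used in \cite{Ando26}, and the principle that a unit of secret feedback is worth at most a unit of secrecy appears in \cite{AFJK09}. Our contribution is the choice of side information that reduces an arbitrary cut, with arbitrary connectivity, to public discussion.

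Finally, the blocking set may use edges that do not cross the cut. This gives, with no further work, a refinement in terms of the min-cut from backward to forward edges, a direction left open in \cite{HHLK14}.

\section{Models}
Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a finite directed network with unit capacity edges, a source $S$ and a sink $D$. Cycles and parallel edges are allowed. Let $\mathcal{A}\subset 2^{\mathcal{E}}$ be any nonempty collection of wiretap sets. The source holds a uniform message $M$, and each node $v$ holds randomness $K_v$. All of these are mutually independent. We write $K_W=(K_v)_{v\in W}$.

A code of duration $T$ is a finite sequence of transmissions in a fixed order. A symbol sent by $v$ is an arbitrary function of $K_v$, of the symbols $v$ received earlier in the sequence, and of $M$ if $v=S$. This includes any causal assignment of delays to the edges. For $E\subset\mathcal{E}$, let $X(E)$ denote all symbols sent on $E$. Symbols take finitely many values, and unit capacity gives $H(X(E))\le T|E|$. The sink computes an estimate $\hat M$ from $K_D$ and the symbols it received.

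A rate $R$ is achievable if there are codes with $T\to\infty$ such that $H(M)/T\to R$, $\Pr\{\hat M\ne M\}\to0$, and $I(M;X(A))/T\to0$ for every $A\in\mathcal{A}$. The secrecy capacity $\mathfrak{C}$ is the supremum of achievable rates. Demanding perfect secrecy, as in \cite{HHLK14}, or zero error cannot increase $\mathfrak{C}$, so our bounds apply to those cases too.

Fix a cut $V\subset\mathcal{V}$ with $S\in V$ and $D\in V^c$. The $x$ edges from $V$ to $V^c$ form the set $E^{\text{fwd}}$ of forward edges, and the $y$ edges from $V^c$ to $V$ form the set $E^{\text{bwd}}$ of backward edges. A \emph{route} is a directed walk that begins with a backward edge, ends with a forward edge, and has all its intermediate nodes in $V$. The connectivity matrix $C_{b\to f}$ is the $x\times y$ (0-1) matrix whose $(f,b)$ entry is 1 exactly when some route begins with $b$ and ends with $f$.

\section{Cut-set Bound}
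In this section we state and prove the bound of \cite{HHLK14}. We begin with the fact that public discussion cannot increase mutual information. Write $Z^i=(Z_1,\dots,Z_i)$.

\begin{lemma}[\cite{AC93,Maurer93}]\label{lem:public}
Let $P,Q$ have any joint distribution. Suppose that for each $i\le n$, the finite-valued variable $Z_i$ is a function of $(P,Z^{i-1})$ or a function of $(Q,Z^{i-1})$. Then $I(P;Q|Z^n)\le I(P;Q)$.
\end{lemma}
\begin{proof}
If $Z_i$ is a function of $(P,Z^{i-1})$, the chain rule gives
\begin{align*}
I(P;Q|Z^{i-1})=I(P,Z_i;Q|Z^{i-1})\ge I(P;Q|Z^{i}).
\end{align*}
The other case is symmetric. Apply this for $i=1,\dots,n$.
\end{proof}

Following \cite{HHLK14}, let
\begin{align*}
C=\begin{pmatrix}C_{b\to f}\\ I_y\end{pmatrix},
\end{align*}
with one row for each edge crossing the cut and one column for each backward edge. Let $\mathcal{A}_V$ consist of the intersections of the wiretap sets with $E^{\text{fwd}}\cup E^{\text{bwd}}$. For $A\in\mathcal{A}_V$, let $U_A$ consist of the rows of $C$ indexed by $A$. Over any fixed field, let $\bar U_A$ have the largest rank among the matrices that vanish wherever $U_A$ does. (In \cite{HHLK14} the $\bar U_A$ are taken from a single matrix that attains all these maxima at once. The ranks are the same.)

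\begin{theorem}[\cite{HHLK14}]\label{th:main}
For every cut $V$,
\begin{align*}
\mathfrak{C}\le x+\min_{A\in\mathcal{A}_V}\big(\rank(\bar U_A)-|A|\big).
\end{align*}
\end{theorem}

Restricting the minimum to sets of size $z$ gives the form for uniform wiretap sets.

\begin{cor}[\cite{HHLK14}]
Suppose that any $z\le x+y$ edges may be tapped, and let $k_b$ be the least value of $\rank(\bar U_A)$ over sets $A$ of $z$ edges crossing the cut. Then $\mathfrak{C}\le x+k_b-z$.
\end{cor}

We turn to the proof of Theorem \ref{th:main}. Fix $A\in\mathcal{A}_V$, and let $A_F=A\cap E^{\text{fwd}}$ and $A_B=A\cap E^{\text{bwd}}$. A \emph{key route} is a route that begins in $E^{\text{bwd}}\setminus A$ and ends in $A_F$. A set $\Delta\subset\mathcal{E}$ is \emph{blocking} if it contains an edge of every key route.

\begin{lemma}\label{lem:block}
There is a blocking set $\Delta$ with $|\Delta|\le\rank(\bar U_A)-|A_B|$.
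\end{lemma}
\begin{proof}
Form a bipartite graph with left side $A_F$ and right side $E^{\text{bwd}}\setminus A$, joining $f$ to $b$ when a route leads from $b$ to $f$. Take a maximum matching, of size $\nu$. The matched pairs and the identity rows indexed by $A_B$ give $\nu+|A_B|$ ones of $U_A$ in distinct rows and columns. Zeroing all other entries leaves a matrix of rank $\nu+|A_B|$, so $\nu\le\rank(\bar U_A)-|A_B|$.

Mark the unmatched left vertices. Then repeatedly mark all neighbors of marked left vertices, and the partners of marked right vertices. Every marked right vertex is matched, since otherwise an alternating path to it would enlarge the matching. From each matched pair, put into $\Delta$ the right vertex if it is marked, and the left vertex if not. Thus $|\Delta|=\nu$.

Take a key route from $b$ to $f$. If $f$ is marked, then so is $b$, and $b\in\Delta$. If $f$ is unmarked, then it has a partner, that partner is unmarked, and $f\in\Delta$.
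\end{proof}

\begin{proof}[Proof (of Theorem \ref{th:main})]
Let $\Delta$ be any blocking set and let $\Gamma=E^{\text{fwd}}\setminus A$. Given a code, list the symbols sent on $A$ in order of transmission as $Z=(Z_1,\dots,Z_n)$, and define
\begin{align*}
P=\big(M,K_V,X(\Delta)\big),\qquad Q=\big(K_{V^c},X(\Gamma)\big).
\end{align*}
We check that Lemma \ref{lem:public} applies.

By induction on the order of transmission, anything computed in $V^c$ is a function of $K_{V^c}$ and the earlier symbols on $E^{\text{fwd}}=\Gamma\cup A_F$. Hence a symbol $Z_i$ on $A_B$ is a function of $(Q,Z^{i-1})$, and $\hat M$ is a function of $(Q,Z)$.

Now let $Z_i$ be a symbol on $A_F$. Starting from $Z_i$, repeatedly replace each symbol by its encoding function of the sender's earlier inputs, but leave symbols on $\Delta\cup A_B$ as they are. We never meet a symbol on a backward edge outside $\Delta\cup A_B$, because the replacements leading to the first such symbol would trace a key route that avoids $\Delta$. So all replacements take place at nodes of $V$, and they terminate because each moves to earlier transmissions. What remains involves only $M$, $K_V$, symbols on $\Delta$, and earlier symbols on $A_B$. Hence $Z_i$ is a function of $(P,Z^{i-1})$.

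It follows that
\begin{align}
H(M)&-I(M;Z)-H(M|\hat M)\nonumber\\
&\stackrel{(a)}{\le} I(M;\hat M|Z)\nonumber\\
&\stackrel{(b)}{\le} I(P;Q|Z)\nonumber\\
&\stackrel{(c)}{\le} I(P;Q)\nonumber\\
&\stackrel{(d)}{\le} I(M,K_V;K_{V^c})+H(X(\Gamma))+H(X(\Delta))\nonumber\\
&\stackrel{(e)}{\le} T(|\Gamma|+|\Delta|).\label{eq:chain}
\end{align}
Step (a) uses $H(M|\hat M,Z)\le H(M|\hat M)$; (b) holds because $M$ is part of $P$ and $\hat M$ is a function of $(Q,Z)$; (c) is Lemma \ref{lem:public}; (d) holds because adjoining a variable to either argument raises mutual information by at most its entropy; and (e) uses the independence of the message and keys, and the edge capacities.

For codes achieving a rate $R$, we have $I(M;Z)=o(T)$ since $A$ lies in a wiretap set, and $H(M|\hat M)=o(T)$ by Fano's inequality. Dividing (\ref{eq:chain}) by $T$ gives
\begin{align}
\mathfrak{C}\le x-|A_F|+|\Delta|.\label{eq:block}
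\end{align}
With $\Delta$ from Lemma \ref{lem:block}, the right side is at most $x+\rank(\bar U_A)-|A|$.
\end{proof}

The argument also avoids a step of the original proof that does not hold for every code. Step (g) in the arXiv version of \cite{HHLK14} assumes that a tapped forward symbol is independent of $K_D$, given $M$, the earlier tapped symbols, and the earlier backward symbols that feed the tapped forward edges. Join $S$ and $D$ by forward edges $e_1,e_2$ and a backward edge $b$, with $e_2$ and $b$ tapped, and let $K_S,K_D$ be uniform bits. Send $K_S$ on $e_1$, then $K_S\oplus K_D$ on $b$, then $K_S$ on $e_2$. Given $M$ and $K_S\oplus K_D$, the last symbol is uniform and yet is determined by $K_D$. Our proof assumes no such independence, and confirms the theorem as stated in \cite{HHLK14}.

\section{Bottlenecks}
In this section we record what the proof gives when $\Delta$ is chosen optimally. The set in Lemma \ref{lem:block} uses only edges crossing the cut, but (\ref{eq:block}) was proved for every blocking set. Let $\beta(A)$ be the smallest size of a blocking set for $A$. This is the min-cut, through $V$, from the untapped backward edges to the tapped forward edges, where these edges may themselves be cut.

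\begin{theorem}\label{th:bottle}
For every cut $V$,
\begin{align*}
\mathfrak{C}\le\min_{A\in\mathcal{A}_V}\big(|E^{\text{\emph{fwd}}}\setminus A|+\beta(A)\big),
\end{align*}
and this bound is at most the bound of Theorem \ref{th:main}.
\end{theorem}
\begin{proof}
The first claim is (\ref{eq:block}), and the second is Lemma \ref{lem:block}.
\end{proof}

The improvement can be strict even after minimizing over cuts. Take nodes $S,u,v,D$, single edges $(S,u)$, $(S,v)$, $(u,v)$, two parallel edges $(D,u)$, and two parallel edges $(v,D)$. The two edges $(v,D)$ form the only wiretap set. For the cuts $\{S\}$, $\{S,u\}$, $\{S,v\}$ and $\{S,u,v\}$, the triple $(x,\rank(\bar U_A),|A|)$ equals $(2,0,0)$, $(2,0,0)$, $(3,1,2)$ and $(2,2,2)$, respectively. So Theorem \ref{th:main} gives 2 at every cut. At the last cut the single edge $(u,v)$ is blocking, so Theorem \ref{th:bottle} gives 1. This is the capacity: $D$ sends a key through $u$ to $v$, which adds it to the message from $S$ and forwards the sum.

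The example is consistent with the achievability result of \cite{HHLK14}, which shows that Theorem \ref{th:main} is tight on some network with the given cut edges and connectivity matrix. Theorem \ref{th:bottle} uses more information about the network.

\section{Conclusion}
We derived the reverse edge cut-set bound from two classical facts: public discussion does not increase mutual information, and a maximum bipartite matching yields a vertex cover of the same size. The same derivation accounts for bottlenecks on the source side of the cut. It ignores bottlenecks on the sink side, since it treats $V^c$ as one party. Incorporating them is a natural next question.

\end{document}
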